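\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{A Converse to the Convexity of the Dominant Eigenvalue of an Essentially Nonnegative Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Zhang, Qi and Luo proved that the dominant eigenvalue of an essentially nonnegative tensor is convex in the diagonal entries. We show that this theorem has a converse for every order $m\ge3$. If $k$ diagonal entries vary and the dimension is unrestricted, the locally uniform limits of the dominant eigenvalue are exactly the convex functions whose subgradients are nonnegative with sum at most one. In dimension $n$, the polyhedral functions of this kind with $(m-1)$-adic slopes are approximated on a cube with error $O((m-1)^{-n/(2k+2)})$, and we prove a matching lower bound for some of them. For weakly irreducible tensors and one varying entry, we strengthen convexity by an extra term and show that, for fixed $m\ge 3$, its best possible weight has order $(m-1)^{-n/4}$. The converse fails for matrices and for symmetric tensors. For weakly irreducible symmetric tensors we prove a sharp third-order differential inequality that is independent of the dimension.
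\vspace{2mm}

{\bf Key words.} Essentially nonnegative tensor, dominant eigenvalue, convex function, approximation, lower bound, symmetric tensor.

{\bf AMS subject classifications.} 15A18, 15A69, 15B48, 26B25, 41A25

\section{Introduction}

Eigenvalues of nonnegative tensors occur in spectral hypergraph theory and in stochastic control, and much of their theory is modelled on that of nonnegative matrices. A real tensor of order $m\ge2$ and dimension $n$ is an array $\A=(A_{i_1\cdots i_m})$ with $1\le i_1,\dots,i_m\le n$. Its diagonal entries are the numbers $A_{i\cdots i}$, and it is \emph{essentially nonnegative} if no other entry is negative. We use the eigenvalues introduced by Qi \cite{qi} and Lim \cite{lim}.

\begin{Definition}
A complex number $\lambda$ is an eigenvalue of $\A$, with eigenvector $x\in\mathbb{C}^n\setminus\{0\}$, if
\[
(\A x^{m-1})_i:=\sum_{i_2,\dots,i_m=1}^nA_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad 1\le i\le n.
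\]
\end{Definition}

By the Perron--Frobenius theory of tensors \cite{cpz,fgh,yy}, an essentially nonnegative tensor has a real eigenvalue $\lambda(\A)$ of largest real part, called its \emph{dominant eigenvalue}. For matrices, Cohen proved that it is convex in the diagonal entries; see \cite{cohen,fried,nuss}. This result is closely tied to Kingman's log convexity theorem \cite{king}. Zhang, Qi and Luo \cite{zql} extended both theorems to tensors, and showed that on symmetric tensors $\lambda(\A)$ is convex in all the entries. Friedland and Gaubert \cite{fg} later obtained variational formulas, of Donsker--Varadhan and of entropy type, from which convexity in the diagonal also follows. Boche and Sta\'nczak \cite{bs} proved a converse to Kingman's theorem, which concerns the admissible parametrizations of the entries of a matrix.

We ask how far the convexity theorem of \cite{zql} can be improved. Let $\diag(t)$ be the diagonal tensor with diagonal $t\in\R^n$. For $k\le n$, put
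\begin{equation}\label{defphi}
\varphi_\A(t_1,\dots,t_k)=\lambda\bigl(\A+\diag(t_1,\dots,t_k,0,\dots,0)\bigr).
\end{equation}
Each variable moves a single entry. Without this restriction the question would be empty, since diagonal matrices would already produce every maximum of finitely many affine functions. The function $\varphi_\A$ is convex, and its subgradients lie in
\[
\Delta_k=\{q\in\R^k:\ q\ge0,\ q_1+\dots+q_k\le1\}.
\]
For matrices it satisfies many further inequalities, which come from the positivity of the resolvent. Do any of these survive for tensors?

Our first result, Theorem \ref{converse}, gives a negative answer for inequalities that are independent of the dimension and pass to limits. For each $m\ge3$, every convex function on $\R^k$ with subgradients in $\Delta_k$ is a locally uniform limit of functions (\ref{defphi}).

We then determine the role of the dimension. Consider a maximum of finitely many affine functions whose slopes lie in $\Delta_k$ and have a power of $m-1$ as denominator. It can be approximated on a cube, in dimension $n$, with error $O((m-1)^{-n/(2k+2)})$. Theorem \ref{rate} shows that for every $m\ge3$ and $k\ge1$ this rate is optimal, already for certain maxima of two linear functions.

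The proof of this lower bound also improves the convexity theorem in each fixed dimension. Let $k=1$ and $n\ge2$, and let $\A$ be weakly irreducible, so that $\varphi=\varphi_\A$ is smooth and $0<\varphi'<1$. Consider the inequality
\begin{equation}\label{secant}
\frac{\varphi(t)-\varphi(s)}{t-s}\ \ge\ (1-\kappa)\,\varphi'(s)+\kappa\,\frac{2\varphi'(s)\varphi'(t)}{\varphi'(s)+\varphi'(t)}\qquad\text{for all } s<t.
\end{equation}
For $\kappa=0$ this is convexity. For $\kappa=1$ it says that each secant slope is at least the harmonic mean of the slopes at its ends. Let $\kappa(m,n)$ be the largest $\kappa$ for which (\ref{secant}) holds for all weakly irreducible essentially nonnegative tensors of order $m$ and dimension $n$. Theorem \ref{kappa} states that
\[
\tfrac1{36}(m-1)^{-n/4}\le\kappa(m,n)\le C_m(m-1)^{-n/4}\qquad(m\ge3,\ n\ge2).
\]
In contrast, the best weight is $\kappa=1$ for matrices and for symmetric tensors of any order. The symmetric case follows from the sharp inequality
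\[
\varphi'(1-\varphi')\varphi'''\le\Bigl(2-\frac1m-3\varphi'\Bigr)(\varphi'')^2
\]
of Theorem \ref{sym}. For $m=2$ this inequality is equivalent to the concavity of the reciprocal norm in the secular equation, which is known from smoothing splines and trust region methods \cite{reinsch,ms}.

Several of our tools are borrowed. Calafiore, Gaubert and Possieri \cite{cgp} study the approximation of convex functions by logarithms of sums of exponentials. Trees of geometric means are standard in conic optimization \cite{bn}. Chains of averaging steps are used to simulate small or rational probabilities in stochastic games \cite{condon} and in tropical convexity \cite{ags}. The weights $c_\omega$ below are a version of the occupation measures of \cite{fg}, and the level set argument in Section 4 follows the usual proof of Cheeger's inequality.

Section 2 collects known facts and a formula for the gap in the convexity inequality. Section 3 proves the converse. Section 4 contains the improved inequality and the lower bounds. Symmetric tensors and matrices are treated in Section 5, and Section 6 concludes.

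\section{Preliminaries and the convexity gap}

Throughout, $d=m-1$. We write $\one$ for a vector of ones, $\one_S$ for the indicator vector of a set $S$, and $\mathbf{e}_i$ for a coordinate vector. Let $\Omega$ be the set of index tuples $\omega=(i_1,\dots,i_m)$ whose indices are not all equal. We call $o(\omega)=i_1$ the \emph{origin} of $\omega$, and $i_2,\dots,i_m$ its \emph{heads}, counted with multiplicity. Put
\[
\ell_\omega(z)=\sum_{r=2}^m(z_{i_r}-z_{i_1}),\qquad z\in\R^n.
\]
Given an essentially nonnegative tensor, draw an arc from $o(\omega)$ to each head of $\omega$ whenever $\omega\in\Omega$ and $A_\omega>0$. The tensor is \emph{weakly irreducible} if this digraph is strongly connected. Irreducible tensors in the sense of \cite{cpz,zql} have this property.

In the following theorem, (i)--(iii) come from \cite{yy} and \cite[Sections 2 and 3]{zql}, and (iv) comes from \cite{fgh}. Statements made there for nonnegative tensors carry over on adding a constant to the diagonal.

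\begin{Theorem}\label{known}
Let $\A$ be essentially nonnegative, and put $\Lambda(t)=\lambda(\A+\diag(t))$ for $t\in\R^n$.
\begin{itemize}
\item[(i)] For every positive vector $x$,
\[
\min_i\frac{(\A x^d)_i}{x_i^d}\le\lambda(\A)\le\max_i\frac{(\A x^d)_i}{x_i^d}.
\]
\item[(ii)] $\Lambda$ is convex and nondecreasing in each variable, $\Lambda(t)\ge t_i+A_{i\cdots i}$ for each $i$, and $\Lambda(t+\tau\one)=\Lambda(t)+\tau$ for $\tau\in\R$.
\item[(iii)] If $\varepsilon$ is added to every entry of $\A$, the dominant eigenvalue tends to $\lambda(\A)$ as $\varepsilon\downarrow0$.
\item[(iv)] If $\A$ is weakly irreducible, it has a positive eigenvector, unique up to a positive factor, and the eigenvalue is $\lambda(\A)$.
\end{itemize}
\end{Theorem}

By (ii), $\Lambda$ is $1$-Lipschitz in the maximum norm. Hence the convergence in (iii), applied to $\A+\diag(t)$, is uniform for $t$ in a compact set.

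In the rest of this section $\A$ is weakly irreducible and $n\ge2$. With $x_i=\e^{u_i}$, the ratios in (i) are
\[
f_i(u)=A_{i\cdots i}+\sum_{o(\omega)=i}A_\omega\,\e^{\ell_\omega(u)}.
\]
By (iv) there is a unique vector $u(t)$ with $u_1(t)=0$ and
\begin{equation}\label{eig}
t+f(u(t))=\Lambda(t)\one.
\end{equation}

\begin{Lemma}\label{smooth}
The functions $u$ and $\Lambda$ are analytic, and $\nabla\Lambda(t)$ is the unique positive probability vector $p$ with $p^Tf'(u(t))=0$.
\end{Lemma}
\begin{proof}
The Jacobian $Q=f'(u(t))$ is an irreducible essentially nonnegative matrix with $Q\one=0$. By the Perron--Frobenius theorem, its kernel is spanned by $\one$ and its left kernel by a positive probability vector $p$. If $Qz=\mu\one$ and $z_1=0$, multiplication by $p^T$ gives $\mu=0$, and then $z=0$. So the implicit function theorem applies to (\ref{eig}), and by Theorem \ref{known}(iv) the local solution is $(u,\Lambda)$. Differentiating (\ref{eig}) and multiplying by $p^T$ gives $\nabla\Lambda=p$.
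\end{proof}

Fix a base point $s\in\R^n$, and put
\[
p=\nabla\Lambda(s),\qquad c_\omega=p_{o(\omega)}A_\omega\,\e^{\ell_\omega(u(s))}\ge0,\qquad B(h)=\Lambda(s+h)-\Lambda(s)-p\cdot h.
\]
The convexity theorem says that the \emph{gap} $B(h)$ is nonnegative. Lemma \ref{smooth} says that the weights $c$ are \emph{balanced}, which means that
\begin{equation}\label{balance}
\sum_\omega c_\omega\ell_\omega(z)=0\qquad\text{for all }z\in\R^n.
\end{equation}
For any balanced weights, applying (\ref{balance}) to the vector $(z_i^2)_i$ gives
\begin{equation}\label{energy}
D_c(z):=\sum_\omega c_\omega\sum_{r=2}^m(z_{i_r}-z_{i_1})^2=-2\sum_\omega c_\omega z_{o(\omega)}\ell_\omega(z).
\end{equation}

Let $\psi(y)=\e^y-1-y\ge0$. We shall use two elementary inequalities, valid for all real $y$:
\begin{equation}\label{elem}
|y|\le\sqrt{2\psi(y)}+\psi(y),\qquad \frac{(\e^y-1)^2}{\e^y+1}\le2\psi(y).
\end{equation}
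For $y\ge0$ the first follows from $\psi(y)\ge y^2/2$. For $y<0$ it reads $(1-\e^y)^2\le2\psi(y)$, which follows by comparing derivatives. For the second, the left side is at most $2(\e^{y/2}-1)^2=2\psi(y)-4\psi(y/2)$.

\begin{Lemma}\label{gap}
Let $h\in\R^n$ and $w=u(s+h)-u(s)$. Then
\begin{equation}\label{gapid}
B(h)=\sum_\omega c_\omega\psi(\ell_\omega(w)),
\end{equation}
and for every index set $S$,
\begin{equation}\label{setid}
\Bigl|\sum_{i\in S}p_i(h_i-p\cdot h)\Bigr|\le B(h)+\Bigl|\sum_{o(\omega)\in S}c_\omega\ell_\omega(w)\Bigr|.
\end{equation}
\end{Lemma}
\begin{proof}
Subtract the $i$th equations of (\ref{eig}) at $s+h$ and at $s$, and multiply by $p_i$. This gives
\[
\sum_{o(\omega)=i}c_\omega\bigl(\psi(\ell_\omega(w))+\ell_\omega(w)\bigr)=p_iB(h)-p_i(h_i-p\cdot h).
\]
Summing over all $i$ and using (\ref{balance}) proves (\ref{gapid}). Summing over $i\in S$ proves (\ref{setid}), because $\sum_{i\in S}p_iB(h)$ and $\sum_{o(\omega)\in S}c_\omega\psi(\ell_\omega(w))$ both lie in $[0,B(h)]$.
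\end{proof}

\section{The converse of the convexity theorem}

In this section $m\ge3$, so $d\ge2$. For a continuous function $\varphi:\R^k\to\R$, a number $M>0$ and $n\ge k$, define
\[
E_{m,n}(\varphi,M)=\inf_\A\ \max_{t\in[-M,M]^k}|\varphi_\A(t)-\varphi(t)|,
\]
where $\A$ ranges over the essentially nonnegative tensors of order $m$ and dimension $n$. By the remark after Theorem \ref{known}, the infimum is unchanged if all off-diagonal entries are required to be positive. A vector is called \emph{$d$-adic} if its coordinates are integer multiples of $d^{-b}$ for some integer $b\ge1$.

\begin{Proposition}\label{construct}
Let $m\ge3$ and $\varphi(t)=\max_{1\le\nu\le L}(q^\nu\cdot t+\beta_\nu)$, where the vectors $q^\nu\in\Delta_k$ are $d$-adic and the $\beta_\nu$ are real. For each $M>0$ there is a constant $C=C(m,\varphi,M)$ such that
\[
E_{m,n}(\varphi,M)\le C\,d^{-n/(2k+2)}\qquad\text{for all }n\ge k.
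\]
\end{Proposition}
\begin{proof}
Put $t_{k+1}=0$ and $q^\nu_{k+1}=1-\sum_{i\le k}q^\nu_i$. Choose $b\ge1$ so that all the numbers $d^bq^\nu_i$ are integers. Let $r\ge1$ be an integer and $K=d^{r/2}$.

We call the variables $x_1,\dots,x_{k+1}$ \emph{inputs} and the remaining variables \emph{gates}. Each gate $x_j$ is assigned a nonzero form $P_j$ of degree $d$, with nonnegative coefficients, in the inputs and the earlier gates. There are three kinds of gates.
\begin{itemize}
\item[(a)] For each $\nu$ take a complete $d$-ary tree of depth $b$. Label its leaves by inputs, using $x_i$ exactly $d^bq^\nu_i$ times. Each internal node is a gate whose form is the product of its children. The root is denoted by $y_\nu$.
\item[(b)] One gate $z$ has the form $\sum_\nu\e^{dK\beta_\nu}y_\nu^d$.
\item[(c)] For each input $x_i$ there are gates $z_{i,1},\dots,z_{i,r}$. The form of $z_{i,l}$ is $z_{i,l-1}x_i^{d-1}$, where $z_{i,0}=z$.
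\end{itemize}
The number of variables is $(k+1)r+n_0$, with $n_0$ independent of $r$. It suffices to treat $n\ge n_0+k+1$, since finitely many values of $n$ can be absorbed into $C$. Take $r=\lfloor(n-n_0)/(k+1)\rfloor$, and add unused gates with form $x_1^d$ to reach dimension $n$. For $R>0$, define an essentially nonnegative tensor by
\[
(\A x^d)_j=R\bigl(P_j(x)-x_j^d\bigr)\ \text{ for a gate},\qquad
(\A x^d)_i=K\bigl(z_{i,r}x_i^{d-1}-x_i^d\bigr)\ \text{ for an input}.
\]

Let $t\in[-M,M]^k$, and give the inputs the values $x_i=\e^{Kt_i}$. First evaluate the gates successively by the rule $x_j=P_j(x)^{1/d}$. Then $\log y_\nu=Kq^\nu\cdot t$, and so
\[
\log z=K\varphi(t)+\eta,\qquad 0\le\eta\le\log L.
\]
Each gate of kind (c) divides the logarithm of the ratio to $x_i$ by $d$. Since $d^r=K^2$,
\[
\log\frac{z_{i,r}}{x_i}=\frac{\xi_i}{K},\qquad\text{where }\ \xi_i=\varphi(t)-t_i+\frac\eta K .
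\]
The numbers $\xi_i$ are bounded independently of $r$ and $t$. For the tensor in (\ref{defphi}), the ratio of Theorem \ref{known}(i) at input $i$ is therefore
\begin{equation}\label{inputratio}
t_i+K(\e^{\xi_i/K}-1)=\varphi(t)+\frac\eta K+K\psi(\xi_i/K)=\varphi(t)+O(1/K).
\end{equation}

Now take $R>\max_{[-M,M]^k}|\varphi|$, keep the inputs, and evaluate the gates instead by
\[
x_j=\Bigl(\frac{P_j(x)}{1+\varphi(t)/R}\Bigr)^{1/d}.
\]
The ratio at every gate is then exactly $\varphi(t)$. For fixed $r$, the new values tend to the old ones as $R\to\infty$, uniformly on the cube. So if $R$ is large enough, the ratios at the inputs differ from (\ref{inputratio}) by at most $1/K$ for all $t$ in the cube. Theorem \ref{known}(i) gives $\varphi_\A(t)=\varphi(t)+O(1/K)$ there. Finally, $1/K=O(d^{-n/(2k+2)})$.
\end{proof}

\begin{Theorem}\label{converse}
Let $m\ge3$ and $k\ge1$. For a function $\varphi:\R^k\to\R$ the following are equivalent.
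\begin{itemize}
\item[(a)] $\varphi$ is convex, and all its subgradients lie in $\Delta_k$.
\item[(b)] $\varphi$ is a locally uniform limit of functions $\varphi_\A$, where the tensors have order $m$, arbitrary dimensions $n\ge k$, and positive off-diagonal entries.
\item[(c)] $\varphi$ is a pointwise limit of functions $\varphi_\A$, where the tensors have order $m$ and are essentially nonnegative.
\end{itemize}
\end{Theorem}
\begin{proof}
Clearly (b) implies (c). By Theorem \ref{known}(ii), each $\varphi_\A$ is convex and nondecreasing, and $\varphi_\A(t+\one)\le\varphi_\A(t)+1$. Under (c) these properties pass to $\varphi$. If $q$ is a subgradient of $\varphi$ at $t$, then
\[
-q_i\le\varphi(t-\mathbf{e}_i)-\varphi(t)\le0,\qquad \sum_iq_i\le\varphi(t+\one)-\varphi(t)\le1 .
\]
This proves (a).

Assume (a) and fix $M$. The function $\varphi$ and its supporting affine functions are $1$-Lipschitz in the maximum norm. Choose a supporting function at each point of a finite $\delta$-net of $[-M,M]^k$. Their maximum is within $2\delta$ of $\varphi$ on the cube. Rounding the slopes down to multiples of $d^{-b}$ keeps them in $\Delta_k$ and adds an error of at most $kMd^{-b}$. Proposition \ref{construct} now shows that $E_{m,n}(\varphi,M)\to0$ as $n\to\infty$. Since $M$ is arbitrary, (b) follows.
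\end{proof}

In particular, suppose that a non-strict continuous inequality among finitely many values of $\varphi_\A$, not involving $\A$ otherwise, holds for all irreducible essentially nonnegative tensors of one order $m\ge3$. Then it holds for every convex function with subgradients in $\Delta_k$.

\section{Improved convexity and lower bounds on the dimension}

We continue to assume $m\ge3$. Unless stated otherwise, $\A$ is a weakly irreducible essentially nonnegative tensor of dimension $n\ge2$, and $s,p,c,B$ are as in Section 2. For an index set $S$ let
\[
J(S)=\sum_{o(\omega)\in S}c_\omega\cdot\#\{\text{heads of $\omega$ outside $S$}\}.
\]

The first lemma is the only source of the exponential dependence on the dimension. Its proof adapts two standard facts: basic solutions of the linear program of a Markov decision process are deterministic policies \cite{put}, and a chain with rational transition probabilities makes at most exponentially many expected visits to a transient state (compare \cite[Lemma 3.6]{skomra}).

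\begin{Lemma}\label{flow}
Let $S$ be nonempty. There are numbers $0\le b_\omega\le c_\omega$, indexed by the tuples with origin in $S$, such that
\[
\sum_{o(\omega)\in S}b_\omega\ell_\omega=\sum_{o(\omega)\in S}c_\omega\ell_\omega
\qquad\text{and}\qquad
\sum_{o(\omega)\in S}b_\omega\le2d^{|S|-1}J(S).
\]
\end{Lemma}
\begin{proof}
Let $N_j(\omega)$ be the number of heads of $\omega$ equal to $j$. For $j\in S$ put $\sigma_j=\sum_{o(\omega)\notin S}c_\omega N_j(\omega)\ge0$. Let $\mathcal P$ be the polyhedron of nonnegative vectors $(b_\omega)_{o(\omega)\in S}$ satisfying
\begin{equation}\label{poly}
d\sum_{o(\omega)=j}b_\omega-\sum_{o(\omega)\in S}b_\omega N_j(\omega)=\sigma_j,\qquad j\in S.
\end{equation}
By (\ref{balance}), the restriction of $c$ lies in $\mathcal P$. Adding the equations shows that every $b\in\mathcal P$ satisfies
\begin{equation}\label{out}
\sum_{o(\omega)\in S}b_\omega\cdot\#\{\text{heads of $\omega$ outside $S$}\}=\sum_{j\in S}\sigma_j=J(S).
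\end{equation}
Write the restriction of $c$ as $b+b^0$, where $b$ is a convex combination of vertices of $\mathcal P$, and $b^0\ge0$ solves (\ref{poly}) with zero right side. Adding those equations shows that the tuples in the support of $b^0$ have no head outside $S$. Hence $\sum b^0_\omega\ell_\omega=0$. It remains to bound the sum of the coordinates of a vertex.

Let $v$ be a vertex. The columns of (\ref{poly}) indexed by its support are linearly independent. Let $S'$ be the set of origins of the tuples in this support. For $j\in S\setminus S'$, equation (\ref{poly}) and $\sigma_j\ge0$ show that none of these tuples has $j$ as a head. So the columns vanish outside $S'$, and independence forces the support to contain exactly one tuple $\omega_j$ with origin $j$ for each $j\in S'$.

Every nonempty $U\subseteq S'$ contains an index $j$ such that $\omega_j$ has a head outside $U$. Otherwise $|U|$ independent columns would be supported on $U$ and have zero sum, which is impossible. We can therefore list $S'$ as $j_1,j_2,\dots$ so that each $\omega_{j_l}$ has a head outside $S$ or a head $j_{l'}$ with $l'<l$. In the first case $v_{\omega_{j_l}}\le J(S)$ by (\ref{out}). In the second case $v_{\omega_{j_l}}\le d\,v_{\omega_{j_{l'}}}$ by (\ref{poly}) at $j_{l'}$. By induction $v_{\omega_{j_l}}\le d^{l-1}J(S)$. Since $d\ge2$, these bounds sum to at most $2d^{|S|-1}J(S)$.
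\end{proof}

Given $h\in\R^n$, we compare the gradients at $s$ and at $s+h$ by means of
\begin{equation}\label{theta}
p'=\nabla\Lambda(s+h),\qquad\theta_i=\frac{p_i'}{p_i+p_i'}\in(0,1).
\end{equation}
The next lemma says that when the gap is small, little weight joins indices at which $\theta$ differs.

\begin{Lemma}\label{neck}
$D_c(\theta)\le8d\,B(h)$.
\end{Lemma}
\begin{proof}
Let $w=u(s+h)-u(s)$ and $y_\omega=\ell_\omega(w)$. Let $c'$ be the weights at the base point $s+h$, and put $a=c+c'$. For a tuple with origin $i$ we have $c'_\omega=(p_i'/p_i)c_\omega\e^{y_\omega}$. Hence
\[
c'_\omega-\theta_ia_\omega=\theta_ic_\omega(\e^{y_\omega}-1),\qquad a_\omega\ge\theta_ic_\omega(\e^{y_\omega}+1).
\]
By (\ref{elem}) and (\ref{gapid}), summing over the tuples with $A_\omega>0$,
\[
\sum_\omega\frac{(c'_\omega-\theta_{o(\omega)}a_\omega)^2}{a_\omega}\le\sum_\omega c_\omega\frac{(\e^{y_\omega}-1)^2}{\e^{y_\omega}+1}\le2B(h).
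\]
Both $a$ and $c'$ are balanced, and $\sum_\omega a_\omega\ell_\omega(\theta)^2\le d\,D_a(\theta)$. So (\ref{energy}) and the Cauchy--Schwarz inequality give
\[
D_a(\theta)=2\sum_\omega(c'_\omega-\theta_{o(\omega)}a_\omega)\ell_\omega(\theta)\le2\sqrt{2B(h)}\sqrt{d\,D_a(\theta)}.
\]
Thus $D_c(\theta)\le D_a(\theta)\le8d\,B(h)$.
\end{proof}

Write $\Cov(g,z)=\sum_ip_iz_i(g_i-p\cdot g)$. The two lemmas combine into the following estimate.

\begin{Proposition}\label{cov}
Let $g,h\in\R^n$, and let $\theta$ be given by (\ref{theta}). Let $F:\R\to[0,\infty)$ be $1$-Lipschitz, and suppose that the vector $z_i=F(\theta_i)$ has at most $r<n$ nonzero coordinates. Then
\[
|\Cov(g,z)|\le2B(g)\max_iz_i+8d^{r/2}\sqrt{B(g)B(h)}.
\]
\end{Proposition}
\begin{proof}
Let $w=u(s+g)-u(s)$. For a nonempty set $S$, take $b$ from Lemma \ref{flow}. By (\ref{elem}), (\ref{gapid}) and the Cauchy--Schwarz inequality,
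\[
\Bigl|\sum_{o(\omega)\in S}c_\omega\ell_\omega(w)\Bigr|\le\sum b_\omega|\ell_\omega(w)|\le\Bigl(2B(g)\sum b_\omega\Bigr)^{1/2}+B(g).
\]
Together with (\ref{setid}), this yields
\begin{equation}\label{covset}
|\Cov(g,\one_S)|\le2B(g)+2\sqrt{d^{|S|-1}J(S)B(g)}.
\end{equation}

Order the indices by decreasing value of $z$, and let $S_l$ consist of the first $l$ of them. Then $z=\sum_{l=1}^r\gamma_l\one_{S_l}$, with $\gamma_l\ge0$ and $\sum_l\gamma_l=\max_iz_i$. For indices $i$ and $j$, the sum of $\gamma_l^2$ over those $l$ with $i\in S_l$ and $j\notin S_l$ is at most $(z_i-z_j)^2$. Hence, by Lemma \ref{neck},
\[
\sum_l\gamma_l^2J(S_l)\le D_c(z)\le D_c(\theta)\le8d\,B(h).
\]
Multiply (\ref{covset}) for $S=S_l$ by $\gamma_l$ and sum over $l$. The Cauchy--Schwarz inequality and $\sum_{l\le r}d^{l-1}\le2d^{r-1}$ finish the proof.
\end{proof}

We obtain a strengthening of the convexity theorem that applies to all diagonal perturbations and whose constant does not depend on the entries of the tensor.

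\begin{Theorem}\label{improved}
Let $\A$ be a weakly irreducible essentially nonnegative tensor of order $m\ge3$ and dimension $n\ge2$. For $s,h\in\R^n$ put $p=\nabla\Lambda(s)$ and $p'=\nabla\Lambda(s+h)$. Then
\[
\Lambda(s+h)\ \ge\ \Lambda(s)+p\cdot h+\frac{(m-1)^{-n/4}}{18}\,\Bigl|\sum_{i=1}^n\frac{p_ip_i'}{p_i+p_i'}\,(h_i-p\cdot h)\Bigr|.
\]
\end{Theorem}
\begin{proof}
The sum is $\Cov(h,\theta)$. Let $\theta^*$ be a median of $\theta_1,\dots,\theta_n$, and let $z^+$ and $z^-$ be the positive and negative parts of $\theta-\theta^*\one$. Each has at most $n/2$ nonzero coordinates, and their maxima sum to at most $1$. Since $\Cov(h,\one)=0$, Proposition \ref{cov} with $g=h$ gives
\[
|\Cov(h,\theta)|\le(2+16d^{n/4})B(h)\le18d^{n/4}B(h).\qedhere
\]
\end{proof}

We now let a single entry vary. With $a=\varphi'(s)$ and $b=\varphi'(t)$, inequality (\ref{secant}) is equivalent to
\begin{equation}\label{secant2}
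\varphi(t)-\varphi(s)-a(t-s)\ge\kappa\,\frac{a(b-a)}{a+b}\,(t-s).
\end{equation}
No function $\varphi=\varphi_\A$ satisfies this with $\kappa>1$. Indeed, $\varphi$ is not affine, because $\varphi'<1$ and $\varphi(t)\ge t+A_{1\cdots1}$. Letting $t\downarrow s$ at a point where $\varphi''(s)>0$ gives $\kappa\le1$. The next lemma shows that a positive $\kappa$ keeps $\varphi$ away from a corner.

\begin{Lemma}\label{corner}
Let $\varphi:\R\to\R$ be convex and differentiable with $0<\varphi'<1$, and suppose that (\ref{secant}) holds with some $\kappa\in(0,1]$. Then for $0<\alpha\le1/2$,
\[
\max_{|t|\le1}\bigl|\varphi(t)-\max(\alpha t,t)\bigr|\ge\frac{\alpha\kappa}{600}.
\]
\end{Lemma}
\begin{proof}
Denote the left side by $\varepsilon$. It is positive since $\varphi$ is differentiable, and we may assume $\varepsilon\le\alpha/16$. Take $s=-1/2$ and $t=8\varepsilon\le1/4$. Comparison with the secants over $[-1,s]$ and $[s,0]$ gives $|a-\alpha|\le4\varepsilon$, so $3\alpha/4\le a\le5/8$. Comparison with the secant over $[0,t]$ gives $b\ge3/4$. The right side of (\ref{secant2}) is thus at least $3\alpha\kappa/128$. The left side is at most $(1-\alpha)t+2\varepsilon+4\varepsilon(t-s)\le13\varepsilon$.
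\end{proof}

\begin{Theorem}\label{kappa}
For each $m\ge3$ there is a constant $C_m$ such that, for all $n\ge2$,
\[
\tfrac1{36}(m-1)^{-n/4}\le\kappa(m,n)\le C_m(m-1)^{-n/4}.
\]
\end{Theorem}
\begin{proof}
Let $s<t$ be real. Apply Theorem \ref{improved} at the base point $s\mathbf{e}_1$ with $h=(t-s)\mathbf{e}_1$, so that $p_1=a\le b=p_1'$. The function $(x,y)\mapsto xy/(x+y)$ is concave and homogeneous on the positive quadrant, hence superadditive. Therefore
\[
\sum_{i\ge2}p_i\theta_i\le\frac{(1-a)(1-b)}{2-a-b}.
\]
It follows that
\begin{align*}
\frac{\Cov(h,\theta)}{t-s}&=a\Bigl((1-a)\theta_1-\sum_{i\ge2}p_i\theta_i\Bigr)
\ge a(1-a)\Bigl(\frac b{a+b}-\frac{1-b}{2-a-b}\Bigr)\\
&=\frac{a(b-a)}{a+b}\cdot\frac{1-a}{2-a-b}\ \ge\ \frac12\cdot\frac{a(b-a)}{a+b}.
\end{align*}
This proves (\ref{secant2}) with $\kappa=d^{-n/4}/36$.

For the upper bound let $\varphi_0(t)=\max(t/d,t)$. Lemma \ref{corner} gives $\kappa(m,n)\le600\,d\,E_{m,n}(\varphi_0,1)$, and Proposition \ref{construct} with $k=1$ bounds the right side by $C_md^{-n/4}$.
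\end{proof}

The same argument shows that, for fixed $m$, the factor $(m-1)^{-n/4}$ in Theorem \ref{improved} is optimal up to a constant. We next show that the rate in Proposition \ref{construct} is optimal for every number of variables.

\begin{Theorem}\label{rate}
Let $k\ge1$. Let $q,q'\in\R^{k+1}$ be positive probability vectors such that the ratios $q_i'/q_i$ are distinct and the smallest occurs at $i=k+1$. Put
\[
\varphi(t)=\max\Bigl(\sum_{i\le k}q_it_i,\ \sum_{i\le k}q_i't_i\Bigr).
\]
There is a constant $c_0=c_0(q,q')>0$ such that
\[
E_{m,n}(\varphi,1)\ge c_0\,(m-1)^{-n/(2k+2)}\qquad\text{for all }m\ge3,\ n>k.
\]
If $q$ and $q'$ are also $(m-1)$-adic, then $E_{m,n}(\varphi,1)=\Theta\bigl((m-1)^{-n/(2k+2)}\bigr)$ as $n\to\infty$. Such pairs exist for all $m\ge3$ and $k\ge1$.
\end{Theorem}
\begin{proof}
All constants in this proof depend only on $q$ and $q'$. Let $\A$ be weakly irreducible with $|\varphi_\A-\varphi|\le\varepsilon$ on $[-1,1]^k$, where $\varepsilon>0$. We may assume that $\varepsilon$ is smaller than any given positive constant. Vectors of $\R^k$ are extended to $\R^n$ by zeros.

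Since $q'_{k+1}<q_{k+1}$, we have $\sum_{i\le k}q_i'>\sum_{i\le k}q_i$. Choose $\delta\in(0,1/2)$ so that the second linear function attains the maximum on the cube $W=\frac12\one+[-\delta,\delta]^k$. It then does so on all positive multiples of $W$, and the first does so on $-W$. For a constant $T$ to be chosen, and for $T\varepsilon\le1$, define $s,h\in\R^k$ by
\[
s=-\tfrac12\one,\qquad s+h=\tfrac12T\varepsilon\one.
\]
These points are the centres of $-W$ and $T\varepsilon W$. Comparing partial derivatives with secants in the two cubes gives
\begin{equation}\label{grad}
|p_i-q_i|\le\frac{2\varepsilon}\delta,\qquad|p_i'-q_i'|\le\frac2{T\delta}\qquad(i\le k).
\end{equation}
Consequently
\begin{equation}\label{smallgap}
B(\delta\mathbf{e}_i)\le4\varepsilon\quad(i\le k),\qquad B(h)\le\Bigl(\frac T2+2+\frac{2k}\delta\Bigr)\varepsilon.
\end{equation}

Let $6\eta$ be the least distance between two of the $k+1$ numbers $q_i'/(q_i+q_i')$, and put
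\[
\bar\theta=\frac{\sum_{j>k}p_j'}{\sum_{j>k}(p_j+p_j')}.
\]
By (\ref{grad}), we can fix $T$ so large that the following holds for all small $\varepsilon$. The numbers $\bar\theta,\theta_1,\dots,\theta_k$ are at mutual distances at least $4\eta$, and $\bar\theta$ is the smallest. Moreover $p_i\ge q_i/2$ for $i\le k$, and $\sum_{j>k}p_j\ge q_{k+1}/2$.

Define vectors $z^0,\dots,z^k\in[0,1]^n$ by
\[
z^0_j=\max(0,\bar\theta+2\eta-\theta_j),\qquad z^i_j=\max(0,2\eta-|\theta_j-\theta_i|)\quad(1\le i\le k).
\]
Their supports are disjoint. On the support of $z^0$ we have $\theta_j<\theta_1-2\eta<1-2\eta$, and so $p_j\ge2\eta(p_j+p_j')$. Hence
\[
p\cdot z^0\ge2\eta\sum_{j>k}(p_j+p_j')(\bar\theta+2\eta-\theta_j)=4\eta^2\sum_{j>k}(p_j+p_j')\ge2\eta^2q_{k+1}=:\beta.
\]
In particular the $p_j$ sum to at least $\beta$ over the support of $z^0$.

For every vector $z$ we have $\Cov(\delta\mathbf{e}_i,z)=\delta p_i(z_i-p\cdot z)$. Now $z^0_1=0$. For $i\ge1$, the vector $z^i$ attains its maximum $2\eta$ at the index $i$ and vanishes on the support of $z^0$. Therefore
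\[
|\Cov(\delta\mathbf{e}_1,z^0)|\ge\tfrac12\delta q_1\beta,\qquad\Cov(\delta\mathbf{e}_i,z^i)\ge\delta q_i\eta\beta\quad(1\le i\le k).
\]
One of the $k+1$ supports has at most $n/(k+1)$ elements. Proposition \ref{cov} for that vector, together with (\ref{smallgap}), shows that $\varepsilon\,d^{n/(2k+2)}$ is bounded below by a positive constant. This proves the lower bound.

The matching upper bound is Proposition \ref{construct}. The conditions on $(q,q')$ define a nonempty open set of pairs of probability vectors, and the $d$-adic pairs are dense.
\end{proof}

\section{Symmetric tensors and matrices}

A tensor is \emph{symmetric} if its entries are invariant under all permutations of the indices. On this class, convexity in a diagonal entry can be strengthened independently of the dimension.

\begin{Theorem}\label{sym}
Let $\A$ be a weakly irreducible, symmetric, essentially nonnegative tensor of order $m\ge2$ and dimension $n\ge2$. Then $\varphi(t)=\lambda(\A+\diag(t\mathbf{e}_1))$ satisfies
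\begin{equation}\label{third}
\varphi'(1-\varphi')\varphi'''\le\Bigl(2-\frac1m-3\varphi'\Bigr)(\varphi'')^2.
\end{equation}
For every $m\ge2$ there is such a tensor of dimension $2$ for which equality holds at all $t$.
\end{Theorem}
\begin{proof}
Since $0<\varphi'<1$, we may take $\lambda=\varphi(t)$ as the independent variable. Dots denote derivatives with respect to $\lambda$. Put $H=1/\varphi'-1$. Then
\[
\dot H=-\frac{\varphi''}{(\varphi')^3},\qquad\ddot H=\frac{3(\varphi'')^2-\varphi'\varphi'''}{(\varphi')^5},
\]
so (\ref{third}) is equivalent to
\begin{equation}\label{H}
H\ddot H\ge\Bigl(1+\frac1m\Bigr)\dot H^2.
\end{equation}

Let $x_i=\e^{u_i}$ be the coordinates of the positive eigenvector with $x_1=1$. In this proof we use the unnormalized weights
\[
c_\omega=x_{i_1}^mA_\omega\e^{\ell_\omega(u)}=A_\omega x_{i_1}\cdots x_{i_m}.
\]
They are invariant under permutations of $\omega$, and hence balanced. By Lemma \ref{smooth}, $\nabla\Lambda$ is proportional to $(x_i^m)_i$, so $H=\sum_{i\ge2}x_i^m$. The same invariance shows that the bilinear form
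\[
\sum_\omega c_\omega y_{o(\omega)}\ell_\omega(v)=\sum_\omega c_\omega\Bigl(\frac1m\sum_{r=1}^my_{i_r}\sum_{r=1}^mv_{i_r}-\sum_{r=1}^my_{i_r}v_{i_r}\Bigr)
\]
is symmetric in $y$ and $v$.

Take $v=-\dot u$ and $y=\ddot u$, so that $v_1=y_1=0$. For $i\ge2$ we have $f_i(u)=\lambda$. Differentiating once and twice, and then multiplying by $x_i^m$, gives
\begin{equation}\label{derivs}
-\sum_{o(\omega)=i}c_\omega\ell_\omega(v)=x_i^m,\qquad
-\sum_{o(\omega)=i}c_\omega\ell_\omega(y)=\sum_{o(\omega)=i}c_\omega\ell_\omega(v)^2.
\end{equation}
By the first equation, $v$ cannot attain its minimum at an index $i\ge2$. Thus $v\ge0$. From (\ref{derivs}) and the symmetry of the bilinear form,
\[
\sum_ix_i^my_i=\sum_\omega c_\omega v_{o(\omega)}\ell_\omega(v)^2,\qquad
\sum_ix_i^mv_i^2=-\sum_\omega c_\omega v_{o(\omega)}^2\ell_\omega(v).
\]
Subtracting, and averaging over the position of the origin, we find
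\[
\sum_ix_i^m(y_i-v_i^2)=\frac1m\sum_\omega c_\omega G(v_{i_1},\dots,v_{i_m}),
\]
where, with $\sigma=a_1+\dots+a_m$,
\begin{align*}
G(a_1,\dots,a_m)&=\sum_ra_r(\sigma-ma_r)\bigl(\sigma-(m-1)a_r\bigr)\\
&=(m-1)(m-2)\sum_ra_r^3-2(m-2)\sum_{r\ne j}a_r^2a_j+6\sum_{r<j<l}a_ra_ja_l.
\end{align*}
This is twice the sum, over the triples $r<j<l$, of
\[
a_r(a_r-a_j)(a_r-a_l)+a_j(a_j-a_r)(a_j-a_l)+a_l(a_l-a_r)(a_l-a_j).
\]
By Schur's inequality, this expression is nonnegative for nonnegative arguments. Hence $\sum_ix_i^my_i\ge\sum_ix_i^mv_i^2$, and
\[
\dot H=-m\sum_{i\ge2}x_i^mv_i,\qquad
\ddot H=\sum_{i\ge2}x_i^m(m^2v_i^2+my_i)\ge m(m+1)\sum_{i\ge2}x_i^mv_i^2.
\]
The Cauchy--Schwarz inequality now gives (\ref{H}).

For the equality case let $n=2$. Put $A_\omega=1$ if exactly one index of $\omega$ equals $1$, and let all other entries be zero. The second eigenvalue equation is $(m-1)x_2^{m-2}=\lambda x_2^{m-1}$. So $H=((m-1)/\lambda)^m$, and equality holds in (\ref{H}).
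\end{proof}

\begin{Corollary}\label{fail}
Let $\A$ be essentially nonnegative of dimension $n\ge2$, and let $k=1$. Suppose that $\A$ is symmetric or that $m=2$. If $\A$ is weakly irreducible, then (\ref{secant}) holds for $\varphi_\A$ with $\kappa=1$ and with no larger $\kappa$. Whether or not $\A$ is weakly irreducible,
\[
\max_{|t|\le1}\bigl|\varphi_\A(t)-\max(t/2,t)\bigr|\ge\frac1{1200}.
\]
\end{Corollary}
\begin{proof}
Suppose first that $\A$ is weakly irreducible. We claim that $H=1/\varphi'-1$ is convex in $\lambda$. For symmetric tensors this follows from (\ref{H}). For a matrix it is the classical Schur complement computation. Let $A'$ be the submatrix on the indices $2,\dots,n$, and let $y^T\ge0$ and $z\ge0$ be the off-diagonal parts of the first row and column. Irreducibility gives $\lambda=\varphi(t)>\lambda(A')$, so $X=(\lambda I-A')^{-1}$ is entrywise nonnegative. From $t=\lambda-A_{11}-y^TXz$ we get $H=y^TX^2z$ and $\ddot H=6y^TX^4z\ge0$.

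By this convexity, for $s<t$,
\[
t-s=\int_{\varphi(s)}^{\varphi(t)}(1+H)\,\mathrm{d}\lambda\le\frac{\varphi(t)-\varphi(s)}2\Bigl(\frac1{\varphi'(s)}+\frac1{\varphi'(t)}\Bigr).
\]
This is (\ref{secant}) with $\kappa=1$. Larger values were excluded after (\ref{secant2}). Lemma \ref{corner} gives the last assertion for weakly irreducible tensors, and Theorem \ref{known}(iii) extends it to the others, since adding $\varepsilon$ to every entry preserves symmetry.
\end{proof}

Thus Theorem \ref{converse} is false for $m=2$, and it is false for every order if the tensors are required to be symmetric.

\section{Conclusions}

For orders $m\ge3$ and unrestricted dimension, the convexity theorem of \cite{zql} and the obvious bounds on the gradient describe all limits of the dominant eigenvalue as a function of $k$ diagonal entries. In dimension $n$ the theorem can be strengthened for weakly irreducible tensors, and for fixed $m$ the best weight in (\ref{secant}) has order $(m-1)^{-n/4}$. For polyhedral limits with $(m-1)$-adic slopes, the worst-case rate of approximation is $(m-1)^{-n/(2k+2)}$. Weakly irreducible symmetric tensors obey the additional inequality (\ref{third}) in every dimension. We have not determined the full set of limits for symmetric tensors, nor the best rate of approximation for convex functions that are not polyhedral.

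\end{document}
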